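# Polynomial-time blind separation of mean-independent sources that are identifiable from moments of a fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sources with dependent variances can sometimes be separated without a model of their dependencies. The known guarantees need special statistical structure, or else the global optimum of a nonconvex contrast function. Here we consider square linear mixtures of sources that are only mean independent: each has zero mean given the others. We prove that, for any fixed order $d$, the sources can be separated in randomized polynomial time whenever the resulting constraints on the moments up to order $d$ determine them. The time is polynomial in the dimension, the size of the moments, the inverse accuracy and the inverse margin of identifiability, with an exponent that depends on $d$. Inverse-polynomial errors in the moments are tolerated. No symmetry, genericity or temporal structure is assumed. In contrast, the same problem for pairwise mean-independent sources has no polynomial-time algorithm at order 27, unless NP = RP.

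*Key words:* blind source separation, dependent component analysis, mean independence, higher-order moments, computational complexity

## 1 Introduction

Suppose that $n$ hidden signals, collected in a vector $\mathbf s(t)$, are observed only through

$$\mathbf x(t)=\mathbf A\mathbf s(t),\tag{1}$$

where $\mathbf A$ is an unknown invertible matrix. For independent sources, we know both when $\mathbf A$ can be recovered [4] and how to recover it in polynomial time [5,7]. In particular, it is enough that each source has a sufficiently large cumulant of some bounded order above two [7].

Hyvärinen and Hurri [11] showed that neither independence nor a model of the dependencies is necessary. They considered sources

$$s_i(t)=v_i(t)y_i(t),\tag{2}$$

where the $y_i$ are independent zero-mean i.i.d. signals, and the activity levels $v_i$ are independent of them but may depend on each other. Their "double-blind" contrast separates the sources at its global maximum if the matrix $K_{ij}=\operatorname{cov}(s_i^2(t),s_j^2(t-\Delta t))$ has full rank. They optimized it by gradient ascent, and asked whether the temporal structure could be dispensed with.

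Later work has mainly concerned identifiability and estimating equations. Kawanabe and Müller [12] studied estimating functions for (2). Mesters and Zwiernik [15] proved identifiability without temporal structure under genericity conditions. Ribot, Seigal and Zwiernik [16] extended generic identifiability to pairwise mean-independent sources, and estimated them by local optimization. Other recent work uses data from several domains [18]. Efficient global methods exist when some statistic reduces the problem to joint diagonalization or to the decomposition of a diagonal tensor [9,14]. We know of no published polynomial-time method for dependent sources that needs only identifiability from the moments.

This paper gives such a method. It covers model (2) with arbitrary, possibly skewed $y_i$, and all other mean-independent sources, provided that moments of the chosen order exist. We also show that the guarantee cannot be extended to pairwise mean independence unless NP = RP.

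We first define the model (Section 2). Then we give the contrast function, the main theorem and the algorithm (Section 3). Section 4 treats the pairwise case, and Section 5 discusses the limitations. The proofs are in the Appendices.

## 2 Model with mean-independent sources

### 2.1 Motivation

The proof in [11] rests on one property of (2): a moment vanishes if some variable $s_i(t)$ occurs in it exactly once. The product form is not needed for this. The other sources may control the variance, the skewness and the whole shape of the distribution of $s_i(t)$, as long as they do not predict its value. We therefore take this property as the model.

### 2.2 Definition of model

Let the sources be stationary, with unit variances and finite moments up to an order $d\ge2$. For some number of lags $L\ge0$, assume

$$E\{s_i(t)\mid s_j(t),\,j\ne i;\ \mathbf s(t-1),\dots,\mathbf s(t-L)\}=0\quad\text{for all }i.\tag{3}$$

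Model (2) satisfies this for every $L$. The choice $L=0$ uses no temporal structure.

After whitening we observe $\mathbf z(t)=\sum_i s_i(t)b_i$, where $b_1,\dots,b_n$ is an unknown orthonormal basis. Let $\zeta(t)$ be the stack of $\mathbf z(t-1),\dots,\mathbf z(t-L)$. We collect the moments into one vector-valued polynomial in $\xi\in\mathbb R^n$:

$$p(\xi)=\Big(E\{(\xi\cdot\mathbf z(t))^r\,\zeta(t)^{\otimes k}\}\Big)_{r+k\le d}.\tag{4}$$

Call a nonzero vector $e$ *admissible* for a polynomial $p$ if the derivative $\partial_ep$ vanishes on the hyperplane $e^\perp$. This is the first-order quasi-invariance condition of [3]. By (3), every $b_i$ is admissible for (4).

## 3 A contrast function and a global algorithm

### 3.1 The main theorem

Let $\|p\|$ be the Euclidean norm of the symmetric coefficient tensors of $p$. This norm is invariant under rotations. For a unit vector $e$, and for an orthogonal matrix $\mathbf W$ with rows $w_i$, define

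$$\Delta_p(e)(\xi)=(\partial_ep)\big(\xi-(e\cdot\xi)e\big),\qquad J_p(\mathbf W)=\sum_i\|\Delta_p(w_i)\|^2.\tag{5}$$

For (4), $J_p$ is a weighted sum of squares of all the moments in which some output $w_i\cdot\mathbf z(t)$ occurs exactly once.

We call an admissible orthonormal basis $b_1,\dots,b_n$ *$(\varepsilon,\gamma)$-identifiable* if

$$J_p(\mathbf W)\le\gamma\ \Longrightarrow\ \text{each row of }\mathbf W\text{ is within }\varepsilon\text{ of some }\pm b_i.\tag{6}$$

If it is the only admissible orthonormal basis, up to order and signs, then by compactness (6) holds for every $\varepsilon>0$ with some margin $\gamma>0$.

A condition of this kind is unavoidable. Suppose $J_p(\mathbf W)\le\gamma$. Write $p$ in the coordinates given by $\mathbf W$, and delete the monomials in which some exponent equals one. This changes $p$ by at most $\sqrt\gamma$ and makes the rows of $\mathbf W$ exactly admissible.

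The following theorem, proven in Appendix A, needs no further condition.

**Theorem 1** *For each $d\ge2$ there are a constant $C$ and a randomized algorithm with the following property. Let $p$ be a vector-valued polynomial of degree at most $d$ on $\mathbb R^n$. Assume that it has an admissible orthonormal basis $b_1,\dots,b_n$ that is $(\varepsilon,\gamma)$-identifiable, with $\varepsilon\le1/(10\sqrt n)$. Let $\Lambda$ be an upper bound on $n$, $\|p\|$, $1/\varepsilon$, $1/\gamma$ and the number of components of $p$.*

*Given $\Lambda$ and any $\hat p$ of degree at most $d$ with $\|\hat p-p\|\le\Lambda^{-C}$, the algorithm runs in time polynomial in $\Lambda$. With probability at least $1-1/\Lambda$, it returns $n$ unit vectors that are within $2\varepsilon$ of $b_1,\dots,b_n$, up to order and signs.*

**Corollary 1** *Assume (1) and (3), and let the polynomial (4) satisfy the hypotheses of Theorem 1. Assume that each sample moment of order at most $d$ of $(\mathbf s(t),\dots,\mathbf s(t-L))$, computed from $T$ time points, has variance at most $B/T$. If $T\ge B\Lambda^{C'}$, where $C'$ depends only on $d$, then a separating matrix can be computed in a number of operations polynomial in $T$ and $\Lambda$. With probability at least $1-2/\Lambda$, its product with $\mathbf A$ is row by row within $3\varepsilon$ of a signed permutation matrix.*

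The variance assumption holds, for example, for i.i.d. data with $2d$ moments.

The condition of [11] is a special case of identifiability. With $d=4$ and $L\ge\Delta t$, linear combinations of the components of $p$ give the quadratic forms $\sum_i(K_{ij}+1)(b_i\cdot\xi)^2$. The admissible vectors of a quadratic form are its eigenvectors. So it suffices that the rows of $\mathbf K$ are distinct.

The theorem also covers temporally independent sources with identical statistics. Take (2) with $n\ge12$ sources on a ring, as in topographic models [10]. Let all $E\{s_i^4\}$ be equal, and let $E\{s_i^2s_j^2\}$ take one value for adjacent sources and a different value for the other pairs. Then $\mathbf K=0$. The fourth-order condition of [15] also fails, since the sums $\sum_jE\{s_i^2s_j^2\}$ are all equal. Yet the basis is identifiable with $d=4$ (see A.1).

### 3.2 The algorithm

There are two difficulties. Admissible vectors solve a nonlinear system in $n$ unknowns, and many of them may not be sources. For example, let $P_k=\sum_i(b_i\cdot\xi)^k$. Then $P_3$ admits every $b_i-b_j$, and $3P_2P_4-2P_3^2$ also admits $b_1+\dots+b_n$. So we first list candidates, and then find an orthonormal basis in the list.

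The first step uses the sum-of-squares method [13,1]. A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials of degree at most $2D$ in $e\in\mathbb R^n$ such that

$$\tilde E1=1,\qquad \tilde Ef^2\ge0,\qquad \tilde E\{(|e|^2-1)f\}=0$$

whenever the degrees allow. These functionals form a bounded convex set, with the uniform measure on the sphere as a well-conditioned relative interior point. For fixed $D$, a linear function can be minimized over this set to inverse-polynomial accuracy in polynomial time [8].

Put $m=3d$, $\delta=\Lambda^{-C_1}$ and $\eta=\Lambda^{-C}$. The constants $C_1$, $C$, $D$ and $R$ depend only on $d$ and are chosen in the proof.

1. *Candidates.* Draw an $m\times n$ standard gaussian matrix $\mathbf G$. For each point $g$ in an $\eta$-net of the ball of radius $m\Lambda^2$ in $\mathbb R^m$, minimize
$$\tilde E\{\|\Delta_{\hat p}(e)\|^2+|\mathbf Ge-g|^2\}$$
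to within $\eta$. If $\tilde Ee\neq0$, normalize it to a unit vector $w$. Put $w$ in the list if $\|\Delta_{\hat p}(w)\|\le\delta$.

2. *Pruning.* Consider the subsets $U$ of the list with at most $R$ elements, whose pairwise inner products are at most $\delta$ in absolute value. Those of size $R$ are called *viable*. A smaller $U$ is viable if there are weights $\lambda_w\ge0$, on the vectors $w\notin U$ for which $U\cup\{w\}$ is viable, such that
$$\sum_{w\in U}ww^T+\sum_w\lambda_www^T=\mathbf I\quad\text{up to }\delta\text{ in each entry.}\tag{7}$$
Decide this by linear programming, in order of decreasing size.

3. *Output.* Among the vectors $w$ for which $\{w\}$ is viable, return a maximal set whose pairwise inner products are below $1/2$ in absolute value.

## 4 Pairwise mean independence

Ribot, Seigal and Zwiernik [16] showed that generic identifiability survives if one only assumes $E\{s_j\mid s_i\}=0$ for $i\ne j$. The corresponding contrast, using all orders up to $d$, is

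$$J^{\rm pw}(\mathbf W)=\sum_{i\ne j}\sum_{r<d}\big(E\{(w_i\cdot\mathbf z)^r(w_j\cdot\mathbf z)\}\big)^2 .$$

Here identifiability no longer makes separation tractable. The following is proven in Appendix B.

**Theorem 2** *Let $d=27$ and $L=0$. Consider i.i.d. whitened mixtures of pairwise mean-independent sources that satisfy (6) with $J^{\rm pw}$ in place of $J_p$, and with $\varepsilon=1/(10\sqrt n)$. Unless NP = RP, no randomized algorithm recovers the basis from samples to within $2\varepsilon$, with probability $2/3$, in time polynomial in $\Lambda$. This holds even if the density of the data is at most twice the standard gaussian density.*

## 5 Discussion

Theorem 1 concerns computational complexity, and we do not propose the algorithm for practical use. Its exponent comes partly from a Łojasiewicz inequality, and we have not made it explicit. The result also needs a square, noise-free mixture and finite moments. Theorem 2 is a worst-case statement and does not settle the pairwise problem at low orders.

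To conclude, separating dependent sources efficiently requires neither a model of the dependencies nor any particular statistic that is easy to diagonalize. Under mean independence, identifiability from moments of a fixed order, with an inverse-polynomial margin, is enough. Under pairwise mean independence it is not, unless NP = RP.

## A Proof of Theorem 1

All constants, including those in $\Lambda^{O(1)}$, depend only on $d$. Note that $\Lambda\ge10$. For orthonormal vectors $b_j$ we write $\xi_j=b_j\cdot\xi$, $e_j=b_j\cdot e$ and $\partial_j=\partial_{b_j}$, completing them to a coordinate system when needed. The *support* of $e$ is $\{j:e_j\ne0\}$.

### A.1 Rigidity of admissible vectors

In this subsection $p$ is any polynomial of degree at most $d$, and the $b_j$ are orthonormal admissible vectors that need not form a basis. Polynomials in $|\xi|^2$ are called *radial*. They admit every vector. We use two simple facts.

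**(F1)** Let $e$ lie in a subspace $V$, and expand $p$ in monomials of the coordinates of $V^\perp$. Then $e$ is admissible for $p$ if and only if it is admissible for each homogeneous part of each coefficient.

**(F2)** If $\partial_up\equiv0$, $e$ is admissible and $e\cdot u\ne0$, then $\partial_ep\equiv0$. Indeed, $\partial_ep$ is constant along $u$ and vanishes on $e^\perp$.

For an admissible $e$ we can write $\partial_ep=(e\cdot\xi)\,q$, with $q$ of degree at most $d-2$. The first lemma says that a large support determines $q$.

**Lemma 1** *If $e$ is admissible and its support contains a set $S$ of size $3d$, then $q=\partial_j^2p$ on $\{\xi_j=0\}$ for every $j\in S$.*

*Proof of Lemma:* Take $S_0\subset S$ of size $2d$, and evaluate everything on the subspace where $\xi_l=0$ for all $l\in S_0$. For $K\subset S_0$, let $\partial_K=\prod_{l\in K}\partial_l$ and $q_K=\partial_Kq$. By admissibility of the $b_l$, the derivative $\partial_K\partial_ip$ vanishes on this subspace whenever $K$ contains an index other than $i$. Applying $\partial_K$ to $\partial_ep=(e\cdot\xi)q$ therefore gives

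$$(e\cdot\xi)q_K+\sum_{l\in K}e_lq_{K\setminus l}=\begin{cases}0,&|K|\ge2,\\ e_j\,\partial_j^2p,&K=\{j\}.\end{cases}\tag{A.1}$$

We have $q_K=0$ for $|K|=d$. Suppose that $q_K=0$ for all $K$ of size $k$, where $2\le k\le d$. Put $c_K=q_K/\prod_{l\in K}e_l$. Then (A.1) says that $\sum_{l\in K}c_{K\setminus l}=0$ for all $K$ of size $k$. The inclusion matrix between the $k$-subsets and the $(k-1)$-subsets of a set of size at least $2k-1$ has full column rank [6]. Hence $q_K=0$ for all $K$ of size $k-1$.

By induction $q_{\{j\}}=0$, and (A.1) gives $q=\partial_j^2p$ on the subspace for $j\in S_0$. A monomial of $(q-\partial_j^2p)|_{\xi_j=0}$ involves at most $d$ variables, so we can choose $S_0\ni j$ to avoid them. Its coefficient is therefore zero. ∎

We can now verify the ring example, where the quartic part of $p$ is $\alpha|\xi|^4+\beta\sum\xi_i^4+\lambda\sum\xi_i^2\xi_{i+1}^2$ with $\lambda\ne0$. An admissible vector cannot have full support, since by Lemma 1 the coefficient of $\xi_1^2\xi_j^2$ would not depend on $j\neq1$. For $l$ outside the support, (F1) applied to the coefficient of $\xi_l^2$ shows that $l$ is adjacent to all of the support or to none of it. On a ring with $n\ge12$, this forces the support to be a single index.

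Define $\Omega_{e,e'}p=(e\cdot\xi)\partial_{e'}p-(e'\cdot\xi)\partial_ep$. For orthonormal $e,e'$, this is the derivative of $p$ under rotations in their plane.

**Lemma 2** *If $e,e'$ are admissible, and their supports intersect and each have at least $3d$ elements, then $\Omega_{e,e'}p=0$.*

*Proof of Lemma:* Take subsets $S,S'$ of the two supports, each of size $3d$, with a common index, say 1. Let $q,q'$ be the two quotients. It suffices to prove $q=q'$. For $j\in S\setminus\{1\}$, put $u_j=b_1/e_1-b_j/e_j$.

First, $u_j$ is admissible for $p$. The hyperplane $H=u_j^\perp$ contains $e$. Use on it the coordinates $y=\xi_1/e_1=\xi_j/e_j$ and $\xi_l$, $l\ne1,j$. Let $r$ and $\rho$ be the restrictions of $\partial_{u_j}p$ and $\partial_{u_j}q$ to $H$. Then

$$\partial_er=(e\cdot\xi)\rho,\qquad \rho=\partial_l^2r\ \text{ on }\{\xi_l=0\}\ \text{ for }l\in S\setminus\{1,j\},$$

the latter by Lemma 1. Also $r$ vanishes at $y=0$, since $b_1$ and $b_j$ are admissible. If $r\ne0$, let $y^k$, $k\ge1$, be the highest power of $y$ dividing it. Every monomial of $\rho$ omits some $\xi_l$ with $l\in S\setminus\{1,j\}$, so $y^k$ divides $\rho$. But $y^k$ does not divide $\partial_er$, because $\partial_ey=1$. Hence $r=0$.

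Second, $u_j$ is admissible for $q'$. For $l\in S'\setminus\{1,j\}$, Lemma 1 gives $\partial_{u_j}q'=\partial_l^2\partial_{u_j}p=0$ on $H\cap\{\xi_l=0\}$. These are at least $d$ distinct hyperplanes of $H$, so $\partial_{u_j}q'$ vanishes on $H$. The same holds for $q$.

Finally, $h=q-q'$ vanishes on $\{\xi_1=0\}$ by Lemma 1. If $h\ne0$, write $h=\xi_1^kh_0$ with $k\ge1$ maximal. Divide the equation $\partial_{u_j}h=0$ on $H$ by $\xi_1^{k-1}$ and set $\xi_1=0$. This shows that $h_0=0$ on $\{\xi_1=\xi_j=0\}$. There are $3d-1$ choices of $j$, so $h_0$ vanishes on $\{\xi_1=0\}$. This contradicts the choice of $k$. ∎

The next lemma deals with long chains of overlapping supports.

**Lemma 3** *Let $N=d(d+4)$. Let $w_1,\dots,w_N$ be orthonormal admissible vectors in the span of the $b_j$. Assume that their supports satisfy $I_k\cap I_l\ne\emptyset$ if and only if $|k-l|\le1$. Then there are $i\ne j$ such that both $b_i+b_j$ and $b_i-b_j$ are admissible.*

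*Proof of Lemma:* A *subchain* is a run of consecutive $w_k$, and its variables are those in their supports. A scalar homogeneous polynomial in these variables is *compatible* if it admits the $w_k$ and $b_j$ of the subchain. If all compatible polynomials of degree at most $d$ on the whole chain are radial, the conclusion follows from (F1).

Otherwise, let $a$ be the least degree for which some subchain of length at least $a(d+4)$ has a nonradial compatible polynomial $f$ of degree $a$. Renumber this subchain as $w_1,\dots,w_{N'}$. A compatible linear form is zero. A compatible quadratic form is diagonal, with coefficients constant on each $I_k$, so it is radial. Thus $a\ge3$. Put $M=(a-1)(d+4)$. On subchains of length at least $M$, all compatible polynomials of degree less than $a$ are radial.

*Step 1: $f$ is a direct sum, up to a radial term.* Take $i\in I_1$ and $i'\in I_3$. Expand $f$ in the variables outside $V'=I_3\cup\dots\cup I_{N'}$. By (F1), the coefficient of $\xi_i^2$ is radial on $V'$. After subtracting a radial polynomial from $f$, we may assume that this coefficient is zero. Still $f\ne0$.

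For $M\le k<N'$, let $V_k=I_1\cup\dots\cup I_k$. The coefficient of a nonconstant monomial $\psi$ in the variables outside $V_k$ has the form $c\,|\xi_{V_k}|^{2r}$. If $c\ne0$ and $r\ge1$, then $f$ contains the monomial $\xi_i^2\xi_{i'}^{2r-2}\psi$, which we have excluded. So no monomial has variables both inside and outside $V_k$. Hence $f$ is a sum of polynomials in the separate groups of variables $V_M$ and $D_k=I_k\setminus I_{k-1}$, for $M<k\le N'$.

*Step 2: admissible vectors of direct sums.* No directional derivative of $f$ vanishes identically. Otherwise (F2), applied along the chain, would give $f=0$.

Suppose that $f=\sum f_\alpha$ is a direct sum over orthogonal subspaces, and that an admissible vector has nonzero components $e^{\alpha}$ in at least two of them. Evaluate its derivative at points where $\xi^{\alpha}$ is arbitrary, one other component $\xi^{\beta}$ is the multiple of $e^{\beta}$ that puts the point on the hyperplane, and the rest are zero. This gives

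$$\partial_{e^{\alpha}}f=c_\alpha(e^{\alpha}\cdot\xi)^{a-1},\qquad c_\alpha\ne0 .$$

So the line through each $e^{\alpha}$ itself splits off as a direct summand. Moreover, there are exactly two nonzero components, because $c_1t_1^{a-1}+c_2t_2^{a-1}+c_3(-t_1-t_2)^{a-1}$ cannot vanish identically when $a\ge3$.

*Step 3: the shape of the chain.* Let $M<k\le N'-2$, which gives at least $d+2$ values of $k$. Let $u_k$ and $u_k'$ be the normalized components of $w_k$ and $w_{k+1}$ in $D_k$. They are orthogonal, since $w_k\perp w_{k+1}$. By Step 2,

$$f=\kappa(u_k\cdot\xi)^a+\kappa'(u_k'\cdot\xi)^a+f_0,$$

where $\kappa\kappa'\ne0$ and $f_0$ depends only on the orthogonal complement of $u_k,u_k'$.

For $j\in I_k\cap I_{k+1}$, the vector $b_j$ has nonzero components along both $u_k$ and $u_k'$. By Step 2 it lies in their plane. There are at least two such $j$, since $w_k\perp w_{k+1}$. So there are exactly two, and the two $b_j$ span the plane.

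If $\alpha u_k+\beta u_k'$ is admissible and $\alpha\beta\ne0$, then $|\kappa||\beta|^{a-2}=|\kappa'||\alpha|^{a-2}$. Thus the two $b_j$ have the same ratio $|\alpha/\beta|$. Being orthogonal, they equal $(u_k\pm u_k')/\sqrt2$ up to sign.

*Step 4: evenness of $p$.* List $u_{M+1},u'_{M+1},u_{M+2},\dots$ as $g_1,g_2,\dots$, and put $t_j=g_j\cdot\xi$. Call $u_k$ and $u_k'$ *partners*. For partners $g_j,g_{j'}$, both $g_j\pm g_{j'}$ are admissible for $p$. Any other two consecutive vectors have an admissible combination with nonzero coefficients, namely one of the $w_k$. Call all these admissible vectors *links*.

We claim that a polynomial of degree at most $r$ that admits all links within the window $[j-r,j+r]$ is even in $t_j$. This is trivial for $r=0$. For $r\ge1$, by (F1) we may assume that only the variables of the window occur. Let $h$ be the part of the polynomial that is odd in $t_j$. By induction, the coefficient of every nonconstant monomial in $t_{j-r},t_{j+r}$ is even in $t_j$. So $h$ does not involve these two variables.

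The reflection $t_j\mapsto-t_j$ fixes the links that do not involve $g_j$, and it exchanges $g_j\pm g_{j'}$ up to sign. Hence $h$ admits all of these links. Applying (F2) from both ends of the window, $h$ does not depend on any $t_l$ with $l\neq j$. Applying it to $g_j+g_{j'}$, $h$ does not depend on $t_j$ either. So $h=0$.

The list has at least $2d+4$ elements, so some two partners are both at distance at least $d$ from its ends. Then $p$ is even along both, and both are admissible. By Step 3 they are proportional to the sum and the difference of two of the $b_j$. ∎

### A.2 The list contains the sources

From now on, $p$ and $b_1,\dots,b_n$ are as in Theorem 1.

A rotation by $45^\circ$ in any plane is at Frobenius distance between $1$ and $1.1$ from the identity. It is therefore at distance at least $0.9$ from every signed permutation. Since $\varepsilon\sqrt n\le0.1$, condition (6) implies:

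$$J_p>\gamma\ \text{ at the basis obtained from }(b_i)\text{ by a }45^\circ\text{ rotation in any plane.}\tag{A.2}$$

Such a rotation changes $p$ by at most $(\pi/4)\|\Omega_{u,u'}p\|$, where $u,u'$ is an orthonormal basis of the plane. Hence

$$\|\Omega_{u,u'}p\|\ge\Lambda^{-O(1)}\quad\text{for all orthonormal }u,u'.\tag{A.3}$$

**Lemma 4** *For $D$ large enough there is $c>0$ such that the following holds with probability at least $1-1/\Lambda$. For each $i$, some point of the net gives $|\tilde Ee-b_i|\le\Lambda^{O(1)}\eta^c$. The constants do not depend on $\eta$.*

*Proof of Lemma:* For each index set $S$ of size $m$, define a polynomial $q_S$ of degree at most $d-2$ as follows. Each monomial has the coefficient that it has in $\partial_j^2p$, where $j$ is the first index of $S$ that does not occur in the monomial. Define the linear map

$$\mathcal A_Su=\partial_up-(u\cdot\xi)q_S .$$

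We have $\Omega_{u,u'}p=(u\cdot\xi)\mathcal A_Su'-(u'\cdot\xi)\mathcal A_Su$. So by (A.3), all singular values of $\mathcal A_S$ except possibly the smallest are at least $\Lambda^{-O(1)}$. Let $z_S$ be a right singular vector for the smallest.

For $i\notin S$, define

$$V_{i,S}=\begin{cases}\operatorname{span}(b_i,z_S),&|S|=m,\\ \operatorname{span}(b_i,\ b_j:j\in S),&|S|<m.\end{cases}$$

These $\Lambda^{O(1)}$ subspaces have dimension at most $m$ and do not depend on $\mathbf G$. On each of them, the least singular value of $\mathbf G$ is below $\tau$ with probability $O(\tau)$. So with probability at least $1-1/\Lambda$, all these singular values are at least $\Lambda^{-O(1)}$, and $\|\mathbf G\|\le m\Lambda^2$. Assume this. Fix $i$ and take the net point nearest to $\mathbf Gb_i$. Evaluation at $b_i$ is a pseudo-expectation, so the value found in Step 1 is $O(\eta)$.

Consider polynomials in $e$ of bounded degree with coefficients at most $\Lambda^{O(1)}$. Call such an $f$ *small* if $\tilde Ef^2\le\Lambda^{O(1)}\eta^c$ for a constant $c>0$. The Cauchy–Schwarz inequality holds for $\tilde E$, and together with the sphere constraint it bounds the pseudo-expectation of every monomial by 1. We obtain three rules.

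- A sum of $\Lambda^{O(1)}$ small polynomials is small.
- If $f$ is small then so is $fh$, since $(\tilde Ef^2h^2)^2\le\tilde Ef^2\,\tilde Ef^2h^4$.
- If $f^2$ is small then so is $f$, since $(\tilde Ef^2)^2\le\tilde Ef^4$.

We apply these rules to a depth bounded in terms of $d$, which fixes $D$ and $c$. Initially, the entries of $\mathbf G(e-b_i)$ and the coefficients of $\Delta_p(e)$ are small.

Write $e^S=\prod_{j\in S}e_j$. If $j\in S$ and $e^Se_jf$ is small, then $(e^Sf)^2$ is small, and so is $e^Sf$. Thus, in the presence of the factor $e^S$, we may divide by $e_j$ for $j\in S$.

Let $\Pi_S$ be the orthogonal projection on $V_{i,S}$. We show by downward induction on $|S|\le m$, for $i\notin S$, that $e^S(e-b_i)$ is small. For nonempty $S$, taking a coordinate $j\in S$ and dividing by $e_j$ then shows that $e^S$ is small.

We first check that $e^S(e-\Pi_Se)$ is small. For $|S|<m$, its coordinates are the products $e^{S\cup\{l\}}$ with $l\notin S\cup\{i\}$, which are small by induction. For $|S|=m$, use the polynomial identity

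$$\partial_ep=(e\cdot\xi)\,q(e;\xi)+\Delta_p(e),$$

where $q$ is polynomial in $e$ and has degree at most $d-2$ in $\xi$. The proof of Lemma 1 starts from this identity without its last term. It uses the exact admissibility of the $b_j$, and boundedly many rounds of linear combination, multiplication by coordinates of $e$, and division by $e_j$ with $j\in S$. It therefore shows that the coefficients of $e^S(q-q_S)$ are small. So $e^S\mathcal A_Se$ is small. By the bound on the singular values, so is $e^S(e-\Pi_Se)$.

In both cases, $e^S\mathbf G(\Pi_Se-b_i)$ is now small. Inverting $\mathbf G$ on $V_{i,S}$ shows that $e^S(\Pi_Se-b_i)$ is small, and hence so is $e^S(e-b_i)$. The case $S=\emptyset$ proves the Lemma. ∎

### A.3 Pruning removes the other vectors

**Lemma 5** *There are $R$ and $C_1$ such that, if $\|\hat p-p\|\le\delta\le\Lambda^{-C_1}$, the following holds for any list of unit vectors with $\|\Delta_{\hat p}(w)\|\le\delta$. Every $w$ for which $\{w\}$ is viable is within $2\varepsilon$ of some $\pm b_i$.*

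*Proof of Lemma:* Choose $R$ larger than the sizes of all the viable sets constructed below. These sizes are bounded in terms of $d$.

If no $C_1$ works, there is a sequence of counterexamples, indexed by $\nu$, with $\delta_\nu\le\Lambda_\nu^{-\nu}$. Fix a nonprincipal ultrafilter on the indices. All objects below are sequences, identified when they agree on a set in the ultrafilter. Call a quantity *negligible* if, for every $k$, its absolute value is at most $\Lambda_\nu^{-k}$ on a set in the ultrafilter. A finite product of non-negligible quantities is non-negligible. If a sum of at most $\Lambda^{O(1)}$ terms is non-negligible, then so is its largest term.

*Transfer of Lemmas 2 and 3.* For a bounded number of unit vectors, these lemmas remain true with "zero" replaced by "negligible" in both the hypotheses and the conclusions. To see this, expand $p/\Lambda$ in the coordinates of the span of the vectors. Its boundedly many coefficients are polynomials in the other coordinates, and they span a Euclidean space of bounded dimension. Regard them as vectors in that space. This changes the norms of $\Delta$ and $\Omega$ only by constant factors, and the data now range over a compact semialgebraic set of bounded dimension.

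Let $F$ be the sum of squares of the quantities assumed to vanish. Let $H$ be the product of the inner products assumed nonzero, multiplied by $\|\Omega_{e,e'}p\|^2$ in Lemma 2, and by

$$\prod_{i<j}\ \sum_\pm\big\|\Delta_p\big((b_i\pm b_j)/\sqrt2\big)\big\|^2$$

in Lemma 3. Each lemma says that $H=0$ wherever $F=0$. For continuous semialgebraic functions on a compact semialgebraic set, this implies $|H|^k\le cF$ for some constants $k,c$ (Łojasiewicz inequality, [2, Cor. 2.6.7]). So if $F$ is negligible, then some factor of $H$ is negligible, as required.

For the rest of this proof, orthogonality and membership in a span are meant up to negligible errors. Two vectors are *neighbours* if their inner product is non-negligible.

*Bounded degrees.* Let $X,Y$ be the basis $(b_i)$ and a viable set, in either order. We claim:

$$\text{no }x_0\in X\text{ has more than }m^2\text{ neighbours in }Y\cap\operatorname{span}X.\tag{A.4}$$

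Suppose that $y_0,\dots,y_{m^2}$ are such neighbours. By Lemma 2 and (A.3), every other $x\in X$ has fewer than $m$ neighbours among them. For $l\ne l'$, the sum $\sum_{x\in X}(x\cdot y_l)(x\cdot y_{l'})$ is negligible, but its term at $x_0$ is not. So $y_l$ and $y_{l'}$ share another neighbour in $X$. It follows that each $y_l$ has at least $m$ neighbours in $X$. Now Lemma 2, applied to $y_0$ and $y_1$ with their common neighbour $x_0$, contradicts (A.3).

*Covering a source.* Let $U$ be viable, with $b_i\notin\operatorname{span}U$. The weights in (7) sum to at most $2n$. So (7) gives a neighbour $w$ of $b_i$ such that $U\cup\{w\}$ is viable. By (A.4) with $X=(b_i)$, this can be repeated at most $m^2$ times. Thus we can *cover* $b_i$: we extend $U$ by at most $m^2$ neighbours of $b_i$ to a viable set whose span contains $b_i$.

Consequently, each $w\in U$ has at most $m^2$ neighbours in the basis. Otherwise we could cover $m^2+1$ of them, and contradict (A.4) with $Y=(b_i)$. Moreover $w$ lies in the span of its neighbours, since its largest remaining coordinate is negligible.

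*Growing a chain.* Start from the viable set $\{w\}$ of the counterexample, and regard $w$ as added in round 0. In each later round, cover all the neighbours of the vectors added in the previous round.

Suppose that one of the rounds $1,\dots,N-1$ adds nothing. Then the current set $U$ and its neighbours have the same span. Replace these neighbours in the basis by $U$, and make a negligible correction to obtain an exactly orthonormal basis. At this basis $J_p$ is negligible, and so below $\gamma$. By (6), $w$ is within $2\varepsilon$ of some $\pm b_i$, which is a contradiction.

So each of these rounds adds a vector. A vector added in round $k$ shares a neighbour with one added in round $k-1$. It shares none with those added before that, because their neighbours were already covered. Tracing back from the last round gives a chain as in Lemma 3, with supports of size at most $m^2$. That lemma gives a $45^\circ$ rotation of the basis at which $J_p$ is negligible. This contradicts (A.2). ∎

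### A.4 Completion of the proof

Fix $R$ and $C_1$ by Lemma 5, and $D$ by Lemma 4. Then take $C$ large. By Lemma 4, the list contains approximations $\hat b_i$ of all the $b_i$ with error at most $\delta\Lambda^{-k}$, for any constant $k$ we choose.

Every set of at most $R$ of the $\hat b_i$ is viable. This follows by downward induction, with weight one on each remaining $\hat b_i$ in (7). By Lemma 5, every vector considered in Step 3 is within $2\varepsilon\le1/5$ of some $\pm b_i$. Two such vectors have an absolute inner product above $1/2$ if they belong to the same $i$, and below $1/2$ otherwise. So Step 3 returns exactly one vector for each source. The net, the number of subsets and the convex programs all have size $\Lambda^{O(1)}$. This proves Theorem 1.

For Corollary 1, Chebyshev's inequality shows that all sample moments of the sources have error at most $\Lambda^{O(1)}\sqrt{B/T}$, with probability at least $1-1/\Lambda$. Empirical whitening gives $\mathbf z=\mathbf Q\hat{\boldsymbol\Sigma}^{-1/2}\mathbf s$, where $\mathbf Q$ is orthogonal and $\hat{\boldsymbol\Sigma}$ is the sample second-moment matrix of $\mathbf s$. So the empirical version of (4) is within $\Lambda^{O(1)}\sqrt{B/T}$ of the polynomial (4) of $\mathbf{Qs}$. The hypotheses of Theorem 1 do not depend on $\mathbf Q$. For $C'$ large the theorem applies, and $\|\hat{\boldsymbol\Sigma}^{-1/2}-\mathbf I\|\le\varepsilon$. The Corollary follows.

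## B Proof of Theorem 2

By [17], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one. We encode such a formula in a distribution.

Let $n=2^k$, and index the coordinates by $a\in\{0,1\}^k$. For $a$ of Hamming weight at least two, write $a=a'+a''$, where $a''$ is the first unit vector in the support of $a$. Put

$$X_a(u)=u_au_{a'}u_{a''}u_0 .$$

A vector $u\in\{\pm1\}^n$ is determined freely by the $n-k-1$ values $X_a(u)$ and its $k+1$ entries of weight at most one. The values $X_a(u)$ do not change when $u$ is multiplied entrywise by a row of the Walsh–Hadamard matrix, or by $-1$. So the $2n$ vectors with given values of the $X_a$ form an orthogonal basis together with its negatives.

Pad the formula with unit clauses, so that its variables are the $X_a$ and its solution is still unique. For each clause $c$, let $\pi_c(u)$ be the product of at most three factors $1\pm X_a(u)$ that vanishes on a sign vector exactly when the clause is satisfied. On the unit sphere, define

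$$F(\xi)=\sum_a(u_a^2-1)^2+\sum_c\pi_c(u)^2,\qquad u=\sqrt n\,\xi .$$

All terms have even degree. Multiplying them by powers of $|\xi|^2$ extends $F$ to a nonnegative form of degree 24. Its zeros on the sphere are $\pm b_1,\dots,\pm b_n$, for an orthonormal basis that encodes the solution.

Suppose that $F(\xi)\le\tau$ on the sphere, where $\tau$ is a sufficiently small inverse polynomial in $n$. Then $u$ is within $\sqrt\tau$ of a sign vector. This sign vector satisfies all clauses, because a violated clause would have $\pi_c\ge2$ there. So $\xi$ is within $\sqrt\tau$ of some $\pm b_i$.

Let $\xi_1,\xi_2$ be two of the coordinates, and put $P=F\cdot(1+\xi_1+\xi_2|\xi|^2)$. Let $\phi$ and $\phi_\sigma$ be the centred gaussian densities with covariances $\mathbf I$ and $\sigma^2\mathbf I$, where $\sigma^2=1-1/n$. Consider

$$\phi+\theta\,P(-\partial)\phi_\sigma .\tag{B.1}$$

The ratio $P(-\partial)\phi_\sigma/\phi$ is a polynomial of degree at most 27, with coefficients $n^{O(1)}$, times $\exp(-|\mathbf z|^2/(2n-2))$. It is thus bounded by $n^{O(1)}$. For a suitable $\theta=n^{-O(1)}$, (B.1) is a density bounded by $2\phi$. It can be sampled by rejection without knowing the solution. Its moment generating function is

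$$e^{|\xi|^2/2}+\theta P(\xi)e^{\sigma^2|\xi|^2/2},$$

so the data are white. Both $P$ and its gradient vanish on the lines through the $b_i$. Hence the variables $s_i=b_i\cdot\mathbf z$ satisfy $E\{s_je^{ts_i}\}=0$ for all $t$ and all $j\ne i$. That is, they are pairwise mean independent.

On the sphere, the moments $E\{(\xi\cdot\mathbf z)^r\}/r!$ for $r=24,25,27$ are, up to additive constants,

$$\theta F,\qquad\theta F\xi_1,\qquad\theta\,(F\xi_2+\sigma^2F\xi_1/2).$$

If $J^{\rm pw}(\mathbf W)\le\gamma$, their tangential gradients at each row $w$ of $\mathbf W$ are $O(\sqrt\gamma)$. By the product rule, $F(w)$ times the tangential gradient of $\xi_1$, or of $\xi_2$, is $O(\sqrt\gamma/\theta)$. The squared norms of these two gradients add up to at least one. So $F(w)=O(\sqrt\gamma/\theta)$.

Therefore (6) holds with $\varepsilon=1/(10\sqrt n)$ and $\gamma=n^{-O(1)}$, and we can take $\Lambda=n^{O(1)}$. The entries of $b_i$ are $\pm1/\sqrt n$, so any vector within $2\varepsilon$ of $\pm b_i$ reveals their signs, and hence the satisfying assignment. This proves Theorem 2.
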